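\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\AC}{\mathrm{AC}^0}

\title{When Large Weights Do Not Help:\\ Hardness of Approximation for Depth-Two Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
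\maketitle

\begin{abstract}
Lower bounds on approximating Boolean functions by depth-two networks usually assume that the weights are bounded. They say nothing about networks whose neurons have huge coefficients that cancel. We remove this assumption for a class of activations that includes ReLU, threshold, sigmoid, tanh, ELU and SiLU. With arbitrary real weights, noticeably beating the zero predictor in square loss takes $2^{\Omega(n)}$ neurons for inner product mod~2, and $2^{\Omega(n^{1/3})}$ neurons for a read-once AND-OR-AND formula. More generally, after composition with one constant-size gadget, a function of approximate degree $d$ needs $2^{\Omega(d)}/n$ neurons to be approximated uniformly. This gives $\AC^0$ functions that need $2^{\Omega(n^{1-\delta})}$ neurons, and shows that the ReLU width needed to approximate set disjointness is $2^{\tilde\Theta(\sqrt n)}$. The proofs use a recent theorem of OpenAI on tensors placed in the plane. To it we add an exact decomposition of sigmoid units and a lifting theorem that does not depend on the weights.
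\end{abstract}

\noindent\textbf{Keywords:} hardness of approximation, neural networks, unbounded weights, approximate degree, constant-depth circuits

\section{Introduction}

Let $F:\{0,1\}^n\times\{0,1\}^n\to\{\pm1\}$ be a target function and let $\cd$ be a distribution over its inputs. A depth-two network with $k$ neurons and activation $\sigma$ is a function
\begin{equation}
\label{eq:net}
g(x,z)=\sum_{i=1}^k u_i\,\sigma\left(\inner{w^{(i)},x}+\inner{v^{(i)},z}+b_i\right),
\end{equation}
and its loss is $L_{F(\cd)}(g)=\E_{\cd}\,\ell(g(x,z),F(x,z))$. We ask how large $k$ must be before some network does noticeably better than the zero predictor, whose loss we denote by $\ell_0$.

Malach and Shalev-Shwartz \cite{MS} answer this question through the \emph{variance} of a family $\mathcal A$ of labeled distributions. If $(F,\cd)$ is induced by $\mathcal A$ and all weight vectors have norm at most $R$, then for convex Lipschitz losses they show
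\[
L_{F(\cd)}(g)\ \ge\ \ell_0-6\sqrt k\,R^2n^{5/6}\,\mathrm{Var}(\mathcal A)^{1/3}.
\]
They apply this to two functions, inner product mod~2 and an AND-OR-AND formula. For the second, the bound is already vacuous when the weights have $O(n^{1/3})$ bits.

The dependence on $R$ comes from the method. Variance and discrepancy arguments show that each neuron is almost orthogonal to $F$. But the span of such vectors may still contain $F$, since nearly dependent neurons can be combined with large coefficients. Such arguments therefore cannot tell whether the obstacle is the width of the network or the size of its weights.

In this work we show that the obstacle is the width. We bound a single quantity, the \emph{explained variance}, which is the largest squared correlation between $F$ and a whole network. It is normalized by the norm of the function that the network computes, so the weights play no role. For ReLU, threshold, sigmoid, tanh, ELU and SiLU networks with \textbf{arbitrary real weights}, we prove:
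\begin{enumerate}
\item Inner product mod~2 needs $2^{\Omega(n)}$ neurons to reach square loss $1-2^{-\Omega(n)}$ under the uniform distribution. The same holds for a sum of softmax attention heads.
\item The function $\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge z_{ij})$, where $n=m^3$, needs $2^{\Omega(n^{1/3})}$ neurons to reach square loss $1-2^{-\Omega(n^{1/3})}$ under one fixed distribution.
\item For every $\delta>0$, some function in $\AC$ satisfies the same statement with $n^{1-\delta}$ in place of $n^{1/3}$.
\item Set disjointness, and the maximum of $n$ numbers in $[0,1]$, need $2^{\Omega(\sqrt n)}$ neurons to be approximated uniformly within a small constant.
\end{enumerate}
For ReLU networks, the exponent in 1 is optimal up to a constant factor. The exponent in 2, and the one for disjointness in 4, are optimal up to logarithmic factors. Results 2--4 are instances of a general theorem that turns lower bounds on polynomial degree into lower bounds on width.

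We note three limitations. First, for the hinge loss and other convex losses, results 1--3 need a bound on the root mean square of the network's \emph{output}. This bound may be exponentially large, but we do not remove it. Second, we treat parities and composed functions, and not every family of small variance. Third, all our lower bounds rest on Theorem~\ref{thm:price}, which we quote from 2026 preprints and do not reprove.

\section{Related Work}

We first review lower bounds for shallow networks, and then the sources of our techniques.

\subsection{Hardness of Approximation}

\paragraph{Bounded Weights}
Exponential lower bounds for inner product go back to Hajnal et al.\ \cite{HMPST} for threshold circuits, and were extended to other activations by Martens et al.\ \cite{MCPZ}. For the AND-OR-AND function, Sherstov \cite{She09} and Razborov and Sherstov \cite{RS} proved exponential bounds against depth-two threshold circuits in which one of the two layers has small weights. Daniely \cite{Dan} and Malach and Shalev-Shwartz \cite{MS} give bounds on approximation. All of these restrict the weights, or the contribution of each neuron.

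\paragraph{Unbounded Weights}
On $\reals^n$, Eldan and Shamir \cite{ES} separate depth two from depth three with no bound on the weights. They use the fact that the Fourier transform of a neuron is supported on a line, which has no counterpart on the Boolean cube. On the cube, Kane and Williams \cite{KW} proved polynomial lower bounds for depth-two threshold circuits. Williams \cite{Wil} proved superpolynomial bounds against sums of ReLUs for functions in nondeterministic quasi-polynomial time. Safran, Reichman and Valiant \cite{SRV} study the width needed to approximate the maximum.

The closest result is due to Tomar \cite[Theorem 6.8]{Tom}, who shows that an \emph{exact} linear combination of threshold and ReLU gates for inner product has $2^{\Omega(n)}$ terms. That paper also reports a recent $2^{\Omega(n^{1/12})}$ bound for inner product against depth-two threshold circuits. These circuits take a sign at the output, so that bound is incomparable with ours. Our first result extends Tomar's from exact computation to exponentially small correlation, and to sigmoid-type units. Li, Reichman, Williams and Wu \cite{LRWW} study gate and weight bounds for sigmoid circuits. We know of no earlier exponential lower bound for an explicit Boolean function against sums of sigmoids with arbitrary weights. Nor do we know of one for approximating an $\AC$ function with arbitrary weights, for any of our activations.

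\subsection{Techniques}

\paragraph{Tensors in the Plane}
OpenAI \cite{OAI} assigned a price to tensors placed in the Euclidean plane, and proved that the price of two crossing wires is stable under perturbation. Cao, Qi and Wang \cite{CQW} and Kominers and Thaler \cite{KT} used prices to show that the Walsh--Hadamard matrix is rigid. Labib \cite{Lab} applied the stability theorem to stabilizer rank, and Wunderlich \cite{Wun} applied it to randomized PP protocols.

We take several steps from Wunderlich's paper. These are the reduction from inner product to crossing wires, the averaging over signed translates (which goes back to Alman and Williams \cite{AW}), the cutoff on multiplicities with its inclusion--exclusion expansion, and the wirings in Lemma~\ref{lem:cauchy}, which parallel those of \cite{KT}. Wunderlich treats denominators by approximation modulo a power of two, which needs integers of bounded size. We replace this by an exact identity that holds for all nonnegative real parameters.

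\paragraph{Lifting}
Rigidity alone cannot give our results for $\AC$, since the matrices of $\AC$ functions agree on most entries with matrices of quasi-polynomial rank. We use the polynomial method instead. The lifting theorems of Razborov \cite{Raz}, Sherstov \cite{She11} and Shi and Zhu \cite{SZ} control the high-degree part of a matrix by its trace norm, and the available bound on the trace norm of a network grows with its weights. We control finite differences instead, using a randomly self-reducible gadget in the sense of G\"o\"os and Pitassi \cite{GP}, and then apply Whitney's inequality.

\section{Problem Setting}

Logarithms are to base two. We write $\inner{F,g}_\cd=\E_\cd[Fg]$ and $\norm{g}_\cd^2=\E_\cd[g^2]$, and we denote the uniform distribution by $\cu$. A Boolean formula takes the value $+1$ when true and $-1$ when false. We use the following notions:
\begin{itemize}
\item An activation has \textbf{order} $p$ if it is a linear combination of terms
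\[
t\ \mapsto\ \ind\{t\in I\}\,\frac{t^j e^{\lambda t}}{1+e^{\mu t}},
\]
where $I$ is an interval, $j\ge0$ is an integer and $\lambda,\mu\in\reals$, and the numbers $j+1$ add up to at most $p$. The sigmoid and the threshold have order $1$. ReLU, tanh and SiLU have order $2$, and ELU has order $4$.
\item A function on a finite product set is \textbf{simple} if it has the form
\[
(x,z)\ \mapsto\ \frac{\phi(x)\,\psi(z)\,\ind\{\pi(x)=\pi'(z)\}}{1+\alpha(x)\beta(z)},
\]
where $\phi,\psi$ are real, $\alpha,\beta$ are nonnegative, and $\pi,\pi'$ are arbitrary labelings. We denote by $\cs_s$ the set of sums of $s$ simple functions.
\item The \textbf{explained variance} of $(F,\cd)$ is
\[
\EV_s(F,\cd):=\sup_{g\in\cs_s,\ \norm{g}_\cd>0}\frac{\inner{F,g}_\cd^2}{\norm{g}_\cd^2}.
\]
\end{itemize}
The class $\cs_s$ is closed under multiplication by a function of $x$ or a function of $z$. It is also closed under \emph{local substitutions}, which replace $g(x,z)$ by $g(\theta(x),\theta'(z))$ for arbitrary maps $\theta,\theta'$.

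Without the denominator, simple functions are the blocky and spiky matrices of \cite{AY,HMRSS}. The decomposition of a threshold in the next proof is standard.

\begin{lemma}
\label{lem:net}
A network \eqref{eq:net} whose activation has order $p$ belongs to $\cs_s$ for $s=2(n+1)pk$.
\end{lemma}

\begin{proof}
The input to a neuron has the form $t=a(x)+a'(z)$. Let $I\subseteq\reals$ be upward closed. Number the distinct values of $a$ in increasing order, starting from $1$, and let $A(x)$ be the number of $a(x)$. For every $z$ there is an integer $0\le A'(z)\le 2^n$ such that $t\in I$ if and only if $A(x)>A'(z)$. Both numbers have $n+1$ bits. Splitting by the first bit in which they differ writes $\ind\{t\in I\}$ as a sum of $n+1$ terms $\phi(x)\psi(z)\ind\{\pi(x)=\pi'(z)\}$, where $\pi,\pi'$ are the prefixes before that bit. An interval is a difference of two upward closed sets, so it needs $2(n+1)$ terms. Finally, $t^je^{\lambda t}$ is a sum of $j+1$ products $\phi(x)\psi(z)$, and $e^{\mu t}=e^{\mu a(x)}e^{\mu a'(z)}$.
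\end{proof}

A bound on the explained variance gives hardness of approximation. For the square loss $\ell(\hat y,y)=(\hat y-y)^2$, every $g\in\cs_s$ satisfies
\begin{equation}
\label{eq:square}
L_{F(\cd)}(g)=1-2\inner{F,g}_\cd+\norm{g}_\cd^2\ \ge\ 1-\EV_s(F,\cd).
\end{equation}
For a convex loss with $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-y$, such as the hinge loss, we have $\ell(\hat y,y)\ge\ell_0-y\hat y$, and so
\begin{equation}
\label{eq:convex}
L_{F(\cd)}(g)\ \ge\ \ell_0-\norm{g}_\cd\sqrt{\EV_s(F,\cd)}.
\end{equation}
We state our corollaries for the square loss, and \eqref{eq:convex} gives their versions for other losses.

\begin{remark}
\label{rem:attention}
Consider a softmax attention head with a fixed query and a linear readout, applied to the tokens $x_1,\dots,x_n,z_1,\dots,z_n$. For any embedding dimension and any precision, it computes
\[
\frac{V(x)+V'(z)}{Z(x)+Z'(z)}=\frac{V(x)/Z(x)+V'(z)/Z(x)}{1+Z'(z)/Z(x)},
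\]
where $Z,Z'>0$ are the sums of the exponentiated scores in the two halves. So a sum of $k$ such heads belongs to $\cs_{2k}$.
\end{remark}

\begin{remark}
Once the weights are unbounded, it is not enough to assume that the activation is Lipschitz. Place on the even integers a $\pm1$ sequence that contains every finite pattern, and interpolate linearly. With this $1$-Lipschitz activation, one neuron computes any Boolean function.
\end{remark}

\section{Approximation of Inner Product mod 2}

We begin with the function induced by the family of parities, $H_n(x,z)=(-1)^{x\cdot z}$. Throughout this section $N=2^n$. We prove:

\begin{theorem}
\label{thm:ip}
There are constants $C_0\ge1$ and $c_0>0$ such that for all $n,s\ge1$,
\[
\EV_s(H_n,\cu)\ \le\ C_0\,s\,2^{-c_0n}.
\]
\end{theorem}

The idea is geometric. Think of $x$ and $z$ as carried by two parallel wires at a small distance, of order $\omega$. Three uses of $H_n$ exchange the two wires, and crossing wires are longer than parallel ones by order $\omega^2$. This excess survives if $H_n$ is replaced by an approximation. We show that a simple function has an excess of order at most $\omega^{5/2}$, and that closing the gap takes exponentially many summands.

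\subsection{Prices of Tensors in the Plane}

A \emph{placed tensor} is a complex tensor with one finite-dimensional factor at each of finitely many points of the plane, called sites. Factors at the same site are merged. A \emph{wire} with $d$ labels is the tensor $\sum_{i=1}^d e_i\otimes e_i$, placed at two sites. We place an operator on $\mathbb C^N\otimes\mathbb C^N$ on a rectangle by putting its two inputs at the top corners and the corresponding outputs at the corners below them. The swap $Y_n:e_x\otimes e_z\mapsto e_z\otimes e_x$ then consists of two wires along the diagonals.

\begin{theorem}[OpenAI \cite{OAI}, in the form given in {\cite[Section 3]{Wun}}]
\label{thm:price}
There is a function $\cp$ from placed tensors to $\reals\cup\{-\infty\}$, called the price, with $\cp(0)=-\infty$ and the following properties.
\begin{enumerate}
\item[(P1)] A wire of length $l$ with $d$ labels has price $l\log d$.
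\item[(P2)] $\cp(T\otimes T')\le\cp(T)+\cp(T')$, and $\cp(T^{\otimes t})=t\,\cp(T)$.
\item[(P3)] Applying a linear map at a site does not increase the price. Multiplying by a nonzero scalar, or adjoining a one-dimensional factor, does not change it.
\item[(P4)] If $T_1,\dots,T_a$ have the same factors at the same sites, and the convex hull of the sites has semiperimeter $\Delta>0$, then $\cp(\sum_iT_i)\le\max_i\cp(T_i)+\Delta\log a$.
\item[(P5)] Let $X$ be an operator on $\mathbb C^N\otimes\mathbb C^N$, placed on a rectangle of height $3$ and width $w\in(0,1]$. If $X$ has entries in $2^{-6n}\mathbb Z$ and $\norm{X-Y_n}_F\le\norm{Y_n}_F/64$, then
\[
\cp(X)\ \ge\ 2n\sqrt{9+w^2}-32.
\]
\end{enumerate}
\end{theorem}

Here $\cp$ is a supremum of functions that are additive under tensor products, which gives both parts of (P2). Property (P5) is Lemma~3.1 of \cite{Wun}, with its divisible error set to zero. It comes from Theorems~5.8 and~8.1 of \cite{OAI}. Its restriction on the denominators is easy to remove:

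\begin{lemma}
\label{lem:stable}
The conclusion of (P5) holds for every $X$ with rational entries and $\norm{X-Y_n}_F<\norm{Y_n}_F/64$.
\end{lemma}

\begin{proof}
Let $D$ be a common denominator of the entries. Multiply $X$ by $D$ and by a dyadic rational close to $1/D$. This keeps the price and the strict inequality, so we may assume that the entries are dyadic. For large $n'$, the operator $X\otimes Y_{n'}$ has entries in $2^{-6(n+n')}\mathbb Z$. Its relative distance from $Y_{n+n'}$ equals that of $X$ from $Y_n$. So (P1), (P2) and (P5) give
\[
\cp(X)+2n'\sqrt{9+w^2}\ \ge\ \cp(X\otimes Y_{n'})\ \ge\ 2(n+n')\sqrt{9+w^2}-32. \qedhere
\]
\end{proof}

Fix $\omega=2^{-16}$. For a matrix $M$, let $\diag(M)$ be the operator $e_x\otimes e_z\mapsto M(x,z)\,e_x\otimes e_z$. Let $\cp_h(M)$ be the supremum of its price over rectangles of height $h$ and width $\omega/2$. Operators on stacked rectangles can be multiplied by contracting at the shared corners, which is allowed by (P3). In particular, the entrywise product satisfies
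\begin{equation}
\label{eq:stack}
\cp_1(M\circ M')\le\cp_{1/2}(M)+\cp_{1/2}(M').
\end{equation}
We now bound the numerator and the denominator of a simple function, each at height $1/2$. At this height the semiperimeter is at most $1$, and two vertical wires with $N$ labels cost $n$ in total.

\subsection{The Price of a Simple Function}

\begin{lemma}
\label{lem:block}
If $M(x,z)=\phi(x)\psi(z)\ind\{\pi(x)=\pi'(z)\}$ is an $N\times N$ matrix, then
\[
\cp_{1/2}(M)\le n+2+\log(n+1).
\]
\end{lemma}

\begin{proof}
By (P3) we may take $\phi=\psi=1$. Then $M$ is a sum of all-ones blocks with disjoint row sets and disjoint column sets. For $0\le i\le n$, put a block in class $i$ if its longer side lies in $(2^{i-1},2^i]$. There are at most $2^{n-i+2}$ such blocks. Each is obtained from two vertical wires with at most $2^i$ labels, so its price is at most $i$. By (P4), class $i$ has price at most $i+(n-i+2)$. Now apply (P4) to the $n+1$ classes.
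\end{proof}

The denominator is harder. Approximating the sigmoid by polynomials does not help, since unbounded output weights can amplify any error. We need an exact decomposition, and we find one in a high tensor power.

\begin{lemma}
\label{lem:cauchy}
If $M(x,z)=1/(1+\alpha(x)\beta(z))$ is an $N\times N$ matrix with $\alpha,\beta\ge0$, then
\[
\cp_{1/2}(M)\le n+2n\omega^{5/2}+4.
\]
\end{lemma}

\begin{proof}
Call a pair $a=(x,z)$ a \emph{letter}, and write $c_a=\alpha(x)\beta(z)$. Let $t$ be a positive multiple of $N^2$. The entries of $M^{\otimes t}$ are indexed by words $(a_1,\dots,a_t)$, and equal $\prod_iM(a_i)$. Set
\[
\lambda=2\sqrt\omega,\qquad \log K=\left\lceil (4n\omega^2+2)/\lambda\right\rceil,\qquad \kappa=Kt/N^2.
\]
A letter is \emph{heavy} in a word if it occurs more than $\kappa$ times. A word is \emph{good} if at most $\lambda t$ of its positions hold heavy letters, and \emph{bad} otherwise.

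\medskip\noindent\emph{Step 1: the letters that are not heavy.}
The polynomial $Q(\tau)=\prod_a(1+\tau c_a)^\kappa$, with the product taken over all letters, has degree at most $Kt$, and $Q(1)>0$. For $J\subseteq[t]$, consider the formal power series
\begin{equation}
\label{eq:series}
\frac{Q(\tau)}{Q(1)}\prod_{i\notin J}\frac1{1+\tau c_{a_i}}
=\frac{Q(\tau)}{Q(1)}\prod_{i\notin J}\sum_{j\ge0}(-\tau c_{a_i})^j.
\end{equation}
Let $A_J(a_1,\dots,a_t)$ be the sum of its coefficients of $\tau^0,\dots,\tau^{Kt}$. This is a polynomial of total degree at most $Kt$ in $c_{a_1},\dots,c_{a_t}$, whose coefficients do not depend on the word. Every monomial in the $c_{a_i}$ is a matrix of rank at most one, so
\[
\log\operatorname{rank}A_J\le\log\binom{Kt+t}{t}\le t\log(e(K+1))\le t(\log K+3).
\]
Suppose no letter occurs more than $\kappa$ times outside $J$. Then $\prod_{i\notin J}(1+\tau c_{a_i})$ divides $Q$, so \eqref{eq:series} is a polynomial of degree at most $Kt$, and $A_J$ is its value at $\tau=1$. Hence
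\begin{equation}
\label{eq:exact}
A_J=\prod_{i\notin J}M(a_i)\qquad\text{on every such word.}
\end{equation}

\medskip\noindent\emph{Step 2: the heavy letters.}
For $I\subseteq[t]$, let $\mathrm{hv}(I)$ be the set of positions in $I$ whose letter occurs more than $\kappa$ times within $I$. Define
\[
f_J(I)=\ind\{\mathrm{hv}(I)=J\}\prod_{i\in J}M(a_i),
\qquad
\gamma_{J,I}=\sum_{I'\subseteq I}(-1)^{\abs{I\setminus I'}}f_J(I').
\]
Both depend only on the letters in $I$, and $\sum_I\gamma_{J,I}=f_J([t])$ by M\"obius inversion. Suppose $I$ contains a position whose letter is not heavy in the whole word. Adding this position to $I'$, or removing it, does not change $\mathrm{hv}(I')$. The terms then cancel in pairs, and $\gamma_{J,I}=0$. So on a good word, only sets with $\abs I\le\lambda t$ contribute.

Also, $\sum_Jf_J([t])A_J=\prod_iM(a_i)$ on every word. Indeed, only $J=\mathrm{hv}([t])$ contributes, and \eqref{eq:exact} applies to this set. Therefore
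\begin{equation}
\label{eq:decomp}
M^{\otimes t}=\sum_{J\subseteq[t]}\ \sum_{\abs I\le\lambda t}\gamma_{J,I}\circ A_J\ +\ E,
\end{equation}
where the matrix $E$ is supported on bad words.

A word has fewer than $t/\kappa=N^2/K$ heavy letters. Take a union bound over the set of heavy letters and the set of positions that hold them. This shows that the fraction of bad words is at most
\begin{equation}
\label{eq:bad}
2^{N^2}\,2^t\,K^{-\lambda t}\le(4K^{-\lambda})^t\le2^{-4n\omega^2t}.
\end{equation}

\medskip\noindent\emph{Step 3: the price of each term.}
To build $\diag(\gamma_{J,I}\circ A_J)$, carry $x_i$ and $z_i$ along the two vertical sides for each $i\notin I$. For each $i\in I$, join all four corners to the center of the rectangle by wires with $N$ labels. These have length $\frac14\sqrt{1+\omega^2}$. At the center, apply the linear functional that checks that the top and bottom labels agree on each side, and multiplies by $\gamma_{J,I}$. Finally, write $A_J=\sum_\nu\phi_\nu(x_1,\dots,x_t)\psi_\nu(z_1,\dots,z_t)$ with $\operatorname{rank}A_J$ terms, and carry $\nu$ along the top side. The top corners hold all of the $x_i$ and all of the $z_i$, respectively, so they can multiply by $\phi_\nu$ and $\psi_\nu$ and discard $\nu$. By (P1)--(P3),
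\begin{align*}
\cp_{1/2}(\gamma_{J,I}\circ A_J)
&\le n(t-\abs I)+n\abs I\sqrt{1+\omega^2}+\tfrac\omega2\,t(\log K+3)\\
&\le t\left(n+\tfrac12\lambda n\omega^2+2n\omega^3/\lambda+1\right)
= t\left(n+2n\omega^{5/2}+1\right).
\end{align*}

To build $\diag(E)$, put two sites on the vertical axis of the rectangle, at distance $1/8$ from the top and from the bottom. Join them by a wire, of length $1/4$, with one label for each bad word. Join each of them to its two nearest corners by wires with $N^t$ labels, of length $\frac18\sqrt{1+4\omega^2}$. Each of the two sites checks that the labels from its corners form the word named by the middle wire. The upper site also multiplies by the entry of $E$. By \eqref{eq:bad},
\[
\cp_{1/2}(E)\le\tfrac14\left(2nt-4n\omega^2t\right)+\tfrac12nt\left(1+2\omega^2\right)=nt.
\]

The sum \eqref{eq:decomp} has at most $4^t+1\le8^t$ terms. By (P4), $\cp_{1/2}(M^{\otimes t})\le t(n+2n\omega^{5/2}+4)$, and (P2) lets us divide by $t$.
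\end{proof}

By \eqref{eq:stack}, the last two lemmas and (P4), every $g\in\cs_S$ on $\{0,1\}^n\times\{0,1\}^n$ satisfies
\begin{equation}
\label{eq:sumprice}
\cp_1(g)\le 2n+2n\omega^{5/2}+\log(n+1)+6+2\log S.
\end{equation}

\subsection{Hardness of Approximation using Shallow Networks}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
Let $g\in\cs_s$ have nonzero correlation with $H_n$, and scale it so that $\inner{H_n,g}_\cu=1$. Then $\norm g_\cu\ge1$, and we need an upper bound on $1/\norm g_\cu^2$.

For $u,v\in\{0,1\}^n$, with addition modulo two, define
\[
g_{u,v}(x,z)=(-1)^{u\cdot z+v\cdot x+u\cdot v}\,g(x+u,z+v).
\]
Then $g_{u,v}\in\cs_s$, and $(H_n\,g_{u,v})(x,z)=(H_n\,g)(x+u,z+v)$. So for uniform $u,v$, the entry $g_{u,v}(x,z)$ has mean $H_n(x,z)$ and second moment $\norm g_\cu^2$.

Put $q=\lceil2^{14}\norm g_\cu^2\rceil$. Let $g_1,g_2,g_3\in\cs_{sq}$ be independent, each an average of $q$ independent random translates. Then $\E\,g_i=H_n$, and every entry of $g_i$ has the same second moment
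\[
\zeta=1+\frac{\norm g_\cu^2-1}{q}\le1+2^{-14}.
\]
Let $W=H_n/\sqrt N$, which is symmetric and orthogonal. Define
\[
U_i=(I\otimes W)\,\diag(g_i)\,(I\otimes W)\quad(i=1,3),
\qquad
U_2=(W\otimes I)\,\diag(g_2)\,(W\otimes I),
\]
and $X=U_3U_2U_1$. By orthogonality of characters, $\E\,U_1=\E\,U_3$ maps the basis element $(x,z)$ to $(x,x+z)$, and $\E\,U_2$ maps it to $(x+z,z)$. The three maps together exchange $x$ and $z$, so $\E X=Y_n$ by independence. Moreover $\E[U_i^\top U_i]=\zeta I$, and so $\E[X^\top X]=\zeta^3I$. Hence
\[
\E\norm{X-Y_n}_F^2=(\zeta^3-1)\norm{Y_n}_F^2<2^{-12}\norm{Y_n}_F^2.
\]
Fix an outcome with $\norm{X-Y_n}_F<\norm{Y_n}_F/64$. In each simple summand of $g_1,g_2,g_3$, replace the values of $\phi,\psi,\alpha,\beta$ by nearby rationals, keeping $\alpha,\beta\ge0$. The strict inequality is preserved, the $g_i$ stay in $\cs_{sq}$, and $X$ becomes rational.

Place $U_1,U_2,U_3$ on three stacked rectangles of height $1$. The maps $W$ act at single sites, so \eqref{eq:sumprice} bounds the price of each $U_i$. Lemma~\ref{lem:stable} with $w=\omega/2$ gives
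\[
6n+\frac{n\omega^2}{13}-32\ \le\ \cp(X)\ \le\ 6n+6n\omega^{5/2}+3\log(n+1)+18+6\log(sq).
\]
Since $\frac1{13}-6\sqrt\omega\ge\frac1{20}$, we get $6\log(sq)\ge n\omega^2/20-3\log(n+1)-50$. As $q\le2^{15}\norm g_\cu^2$, this gives
\[
\frac1{\norm g_\cu^2}\le2^{24}\sqrt{n+1}\;s\;2^{-n\omega^2/120}.
\]
The theorem follows with $c_0=\omega^2/128$ and a large enough $C_0$.
\end{proof}

We made no attempt to optimize the constants. Together with Lemma~\ref{lem:net}, Remark~\ref{rem:attention} and \eqref{eq:square}, the theorem gives:

\begin{corollary}
Every depth-two network with $k$ neurons, an activation of order $p$ and arbitrary real weights has square loss
\[
L_{H_n(\cu)}(g)\ \ge\ 1-O\!\left(kpn\,2^{-c_0n}\right).
\]
Every sum of $k$ attention heads as in Remark~\ref{rem:attention} has square loss at least $1-O(k\,2^{-c_0n})$.
\end{corollary}

A depth-three ReLU network computes $H_n$ exactly with $O(n)$ neurons and weights of size $O(n)$. It computes the products $x_iz_i$, and then the parity of their sum. So no choice of weights lets a depth-two network of subexponential width make up for the missing layer, even weakly.

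\section{General Composed Functions}

We now pass from parities to arbitrary Boolean functions. Recall that the \emph{threshold degree} of $f:\{\pm1\}^r\to\{\pm1\}$ is the least degree of a real polynomial $P$ with $fP>0$ everywhere. Its \emph{approximate degree} is the least degree of a polynomial with $\norm{f-P}_\infty\le2/3$.

Fix the constant $b=\lceil12/c_0\rceil$. For $x,z\in\{0,1\}^b$ and bits $x_0,z_0$, define the gadget
\[
G\big((x,x_0),(z,z_0)\big)=(-1)^{x\cdot z+x_0+z_0}.
\]
The function $f\circ G$ applies $G$ to $r$ disjoint pairs of blocks, and then applies $f$ to the outputs. Each of its two inputs has $n=(b+1)r$ bits.

\begin{theorem}
\label{thm:lift}
There is a constant $C$ such that the following hold for every nonconstant $f:\{\pm1\}^r\to\{\pm1\}$ and $F=f\circ G$.
\begin{enumerate}
\item If $f$ has threshold degree $d$, then there is a distribution $\cd$ with $\EV_s(F,\cd)\le Csr\,4^{-d}$ for all $s\ge1$.
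\item If $f$ has approximate degree $d$, then every $g\in\cs_s$ with $\norm{g-F}_\infty\le1/2$ has $s\ge64^d/C$.
\end{enumerate}
\end{theorem}

The second part is nearly tight for every $f$. A polynomial of degree $O(d)$ approximates $f$ within $1/2$. After composition with $G$, it is a linear combination of $n^{O(d)}$ conjunctions, and each conjunction is one ReLU. So the ReLU width needed to approximate $f\circ G$ within $1/2$ lies between $\Omega(64^d/n)$ and $n^{O(d)}$.

\subsection{From Degree to Width}

Fix $g\in\cs_s$ on the domain of $F$. For $\xi\in\{\pm1\}^r$, the \emph{fiber} of $\xi$ is the set of inputs whose $r$ gadget outputs equal $\xi$. Let $\bar g(\xi)$ and $V(\xi)$ be the averages of $g$ and of $g^2$ over this fiber.

Fix also a distribution $\mu$ on $\{\pm1\}^r$ and a function $y:\{\pm1\}^r\to\{\pm1\}$. For $\rho\in[-1,1]$, write $\eta\sim\rho$ when $\eta_1,\dots,\eta_r$ are independent signs with mean $\rho$. Define
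\[
\Phi(\rho)=\E_{\xi\sim\mu,\ \eta\sim\rho}\big[y(\xi)\,\bar g(\xi\circ\eta)\big],
\qquad
B^2=\max_{\rho\in[-1,1]}\ \E_{\xi\sim\mu,\ \eta\sim\rho}\big[V(\xi\circ\eta)\big].
\]
Then $\Phi$ is a polynomial in $\rho$. The main step is to show that its finite differences
\[
\Delta_h^j\Phi(\rho)=\sum_{l=0}^j(-1)^{j-l}\binom jl\Phi(\rho+lh)
\]
are correlations between functions in $\cs_s$ and inner product.

\begin{lemma}
\label{lem:diff}
For all $j\ge1$ and $-1\le\rho\le\rho+jh\le1$, we have $\abs{\Delta_h^j\Phi(\rho)}\le\sqrt{C_0s}\,B\,32^{-j}$.
\end{lemma}

\begin{proof}
First we check that $G$ is randomly self-reducible. For $u,v\in\{0,1\}^b$ and bits $e,c$, consider the local maps
\begin{equation}
\label{eq:rsr}
\begin{split}
(x,x_0)&\mapsto(x+u,\ x_0+v\cdot x+u\cdot v+c+e),\\
(z,z_0)&\mapsto(z+v,\ z_0+u\cdot z+c).
\end{split}
\end{equation}
They multiply the value of $G$ by $(-1)^e$. If $u,v,c$ are uniform, then the two new vectors and the first new bit are uniform and independent, and the value of $G$ determines the last bit. So the new pair is uniform among the pairs with that value.

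We now build a random local substitution from $\{0,1\}^{jb}\times\{0,1\}^{jb}$ to the domain of $F$. Split its inputs into blocks $x^1,\dots,x^j$ and $z^1,\dots,z^j$ of $b$ bits each. Draw $\xi\sim\mu$ and uniform signs $\epsilon_1,\dots,\epsilon_j$, and put $\chi_l=\epsilon_l(-1)^{x^l\cdot z^l}$. Independently for each $i\in[r]$, draw uniform $l_i\in[j]$ and $\theta_i\in[-1,1]$, and let
\[
\eta_i=\begin{cases}
+1&\text{if }\theta_i\le\rho,\\
\chi_{l_i}&\text{if }\rho<\theta_i\le\rho+jh,\\
-1&\text{if }\theta_i>\rho+jh.
\end{cases}
\]
We produce a uniform pair with gadget value $\xi_i\eta_i$ by applying \eqref{eq:rsr} with fresh $u,v,c$. In the middle case we apply it to $((x^{l_i},0),(z^{l_i},0))$, with $(-1)^e=\xi_i\epsilon_{l_i}$. In the other two cases we apply it to the all-zero pair, with $(-1)^e=\xi_i\eta_i$. Substituting these $r$ pairs into $g$ gives a random function $\tilde g(x,z)$. For every outcome of the random choices the substitution is local, so $\tilde g\in\cs_s$.

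Fix $(x,z)$. Then $\chi$ is uniform on $\{\pm1\}^j$ and independent of $\xi$. Let $\abs\chi$ be its number of plus signs. Given $\xi$ and $\chi$, the $\eta_i$ are independent with mean $\rho+h\abs\chi$. Given $\eta$ as well, the input of $g$ is uniform on the fiber of $\xi\circ\eta$. Since $H_{jb}(x,z)\prod_l\epsilon_l=\prod_l\chi_l$, we get
\[
\E\Big[y(\xi)\Big(\prod_l\epsilon_l\Big)H_{jb}(x,z)\,\tilde g(x,z)\Big]
=\E_\chi\Big[\Big(\prod_l\chi_l\Big)\Phi(\rho+h\abs\chi)\Big]
=2^{-j}\Delta_h^j\Phi(\rho).
\]
In the same way, $\E[\tilde g(x,z)^2]\le B^2$. Now average over $(x,z)$, and apply Theorem~\ref{thm:ip} to each outcome $\tilde g$:
\[
2^{-j}\abs{\Delta_h^j\Phi(\rho)}
\le\E\abs{\inner{H_{jb},\tilde g}_\cu}
\le\sqrt{C_0s}\;2^{-c_0bj/2}\;\E\norm{\tilde g}_\cu
\le\sqrt{C_0s}\;64^{-j}B. \qedhere
\]
\end{proof}

Next we show that a polynomial with small finite differences, and with a zero of high order at $0$, is small at $1$. We use Whitney's inequality with Sendov's constant \cite{Sen}. It states that for every continuous $\Phi$ on $[-1,1]$ and every $j\ge1$, some polynomial of degree less than $j$ is uniformly within $6\sup\abs{\Delta_h^j\Phi(\rho)}$ of $\Phi$. The supremum is over $-1\le\rho\le\rho+jh\le1$.

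\begin{lemma}
\label{lem:whitney}
Let $d\ge1$, and let $\Phi$ be a real polynomial with no monomial of degree less than $d$. Suppose $\abs{\Delta_h^j\Phi(\rho)}\le A\,32^{-j}$ for all $j\ge d$ and $-1\le\rho\le\rho+jh\le1$. Then $\abs{\Phi(1)}\le40A\,8^{-d}$.
\end{lemma}

\begin{proof}
Let $\Lambda(P)$ be the sum of the coefficients of $P$ in degrees $d$ and above, so that $\Lambda(\Phi)=\Phi(1)$. If $P$ has degree at most $j$, then
\[
\abs{\Lambda(P)}\le3^{j+1}\norm P_\infty,
\]
with the norm taken on $[-1,1]$. Indeed, the Chebyshev coefficients of $P$ are at most $2\norm P_\infty$ in absolute value. By the recurrence $T_{i+1}=2\rho T_i-T_{i-1}$, the absolute values of the coefficients of $T_i$ sum to at most $3^i$.

Let $P_j$ be the best uniform approximation to $\Phi$ of degree less than $j$. Then $\norm{\Phi-P_j}_\infty\le6A\,32^{-j}$ for $j\ge d$. Also $\Lambda(P_d)=0$, and $P_j=\Phi$ for large $j$. Therefore
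\[
\abs{\Phi(1)}\le\sum_{j\ge d}\abs{\Lambda(P_{j+1}-P_j)}\le\sum_{j\ge d}3^{j+1}\cdot12A\,32^{-j}\le40A\,8^{-d}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Suppose that $\mu$ and $y$ satisfy
\begin{equation}
\label{eq:orth}
\E_{\xi\sim\mu}\Big[y(\xi)\prod_{i\in S}\xi_i\Big]=0\qquad\text{for all }S\subseteq[r]\text{ with }\abs S<d.
\end{equation}
Write $\bar g(\xi)=\sum_Sa_S\prod_{i\in S}\xi_i$. Then $\Phi(\rho)=\sum_Sa_S\,\rho^{\abs S}\,\E_\mu[y\prod_{i\in S}\xi_i]$ has no monomial of degree less than $d$. Lemmas~\ref{lem:diff} and~\ref{lem:whitney} give
\begin{equation}
\label{eq:key}
\abs{\E_\mu[y\bar g]}=\abs{\Phi(1)}\le40\sqrt{C_0s}\;8^{-d}B.
\end{equation}

For the first part, linear programming duality gives a distribution $\mu$ that satisfies \eqref{eq:orth} with $y=f$. The network may be huge outside the support of $\mu$, so we mix in a second distribution that controls $B$. Let $\nu$ be obtained by drawing $\xi\sim\mu$, drawing a uniform $l\in\{0,\dots,r\}$, and flipping a uniform set of $l$ coordinates. For every $\rho$, the law of $\xi\circ\eta$ is a mixture of the same $r+1$ distributions, so it is at most $(r+1)\nu$ pointwise.

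Let $\cd$ draw a point from $(1-4^{-d})\mu+4^{-d}\nu$, and then a uniform element of its fiber. This distribution depends only on $f$. We have
\[
\E_\nu[V]\le4^d\norm g_\cd^2,\qquad B^2\le(r+1)\,4^d\norm g_\cd^2.
\]
By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
\abs{\inner{F,g}_\cd}\le\abs{\E_\mu[f\bar g]}+4^{-d}\sqrt{\E_\nu[V]}
\le\left(40\sqrt{C_0s(r+1)}\;4^{-d}+2^{-d}\right)\norm g_\cd.
\]
Squaring proves the first part.

For the second part, duality gives $\mu$ and $y$ that satisfy \eqref{eq:orth} and $\E_\mu[yf]>2/3$. If $\norm{g-F}_\infty\le1/2$, then $\E_\mu[y\bar g]\ge1/6$ and $B\le3/2$. So \eqref{eq:key} gives $s\ge64^d/(360^2C_0)$.
\end{proof}

\subsection{Hardness of Approximating $\AC$ with Arbitrary Weights}

Let $F_m(x,z)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge z_{ij})$ and $n=m^3$. This is a restriction of the function studied in \cite{MS}, whose OR gates are wider by a constant factor. So the next bound applies to that function too.

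\begin{corollary}
There is a distribution $\cd$ such that every depth-two network with $k$ neurons, an activation of order $p$ and arbitrary real weights has square loss
\[
L_{F_m(\cd)}(g)\ \ge\ 1-\frac{kp}{2^{\Omega(n^{1/3})}}.
\]
\end{corollary}

\begin{proof}
Let $m'=\lfloor m/2^{b+2}\rfloor$, and let $f$ be the AND of $m'$ ORs on disjoint sets of $4m'^2$ variables. Its threshold degree is at least $m'$, by the theorem of Minsky and Papert \cite{MP}. The gadget is an OR of ANDs of local bits: for $\hat x,\hat z\in\{0,1\}^{b+1}$,
\begin{equation}
\label{eq:onehot}
G(\hat x,\hat z)=1\iff\bigvee_{a\in\{0,1\}^{b+1}}\big([\hat x=a]\wedge[G(a,\hat z)=1]\big).
\end{equation}
Since $2^{b+1}\cdot4m'^2\le m^2$, we obtain $f\circ G$ from $F_m$ by a local substitution. Here each unused OR is made true, and all other unused variables are set to zero. Let $\cd$ be the image of the distribution from Theorem~\ref{thm:lift} under this substitution. Closure of $\cs_s$ under local substitutions gives $\EV_s(F_m,\cd)\le Csn\,4^{-m'}$. Now use Lemma~\ref{lem:net} and \eqref{eq:square}.
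\end{proof}

The exponent $1/3$ cannot be improved. Let $O_1,\dots,O_m\in\{0,1\}$ be the values of the OR gates. Then $2\sum_iO_i-2m+1$ has the sign of $F_m$, and its absolute value lies between $1$ and $2m$. Each $O_i$ is within $1/(4m)$ of a polynomial of degree $O(m\log m)$ \cite{NS}. So a suitably scaled ReLU network with $2^{O(m\log^2m)}$ neurons has square loss $1-\Omega(1/m^2)$ under every distribution.

At larger depths we get nearly linear exponents. For every $\delta>0$, Sherstov and Wu \cite{SW} construct functions in $\AC$ on $r$ bits with threshold degree $\Omega(r^{1-\delta})$. Composing with $G$ keeps them in $\AC$, so Theorem~\ref{thm:lift} gives:

\begin{corollary}
For every $\delta\in(0,1)$ there are a function $F\in\AC$ and a distribution $\cd$ such that every depth-two network with $k$ neurons, an activation of order $p$ and arbitrary real weights has square loss at least $1-kp/2^{\Omega(n^{1-\delta})}$.
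\end{corollary}

\subsection{Hardness of Approximating Disjointness and the Maximum}

For uniform approximation, a read-once DNF of width two is already hard.

\begin{corollary}
Let $g$ be a depth-two network with $k$ neurons, an activation of order $p$ and arbitrary real weights. Then $kp\ge2^{\Omega(\sqrt n)}$ in each of the following cases:
\begin{enumerate}
\item $g$ is within $1/2$ of the $\pm1$-valued function $\bigvee_{i=1}^n(x_i\wedge z_i)$ on all Boolean inputs.
\item $g$ is within $1/8$ of $\max(t_1,\dots,t_n)$ on $[0,1]^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The OR of $r$ bits has approximate degree $\Theta(\sqrt r)$ \cite{NS}. Take $r=\lfloor n/2^{b+1}\rfloor$. By \eqref{eq:onehot}, $\mathrm{OR}\circ G$ is obtained from $\bigvee_i(x_i\wedge z_i)$ by a local substitution. The first case follows from Theorem~\ref{thm:lift} and Lemma~\ref{lem:net}.

For the second case, put $t_i=(x_i+z_i)/2$ for $i<n$ and $t_n=1/2$. Then $4\max_it_i-3$ equals $\bigvee_{i<n}(x_i\wedge z_i)$, so $4g-3$ is within $1/2$ of this function. The constant adds one simple summand, and the same argument applies.
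\end{proof}

The approximating polynomial for OR gives a ReLU network with $2^{O(\sqrt n\log n)}$ neurons in the first case. So the depth-two ReLU width of set disjointness is $2^{\tilde\Theta(\sqrt n)}$, while $n+2$ neurons compute it exactly at depth three.

Finally, note that $\bigvee_i(x_i\wedge z_i)$ is the \emph{sign} of a depth-two network with $n$ ReLUs and a constant. So the second part of Theorem~\ref{thm:lift} has no analogue for the zero-one loss. We do not know whether the first part has one. We also leave open whether small variance alone, for a family with no product structure, forces small explained variance.

\begin{thebibliography}{99}

\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem{AY} D.~Avraham and A.~Yehudayoff. On blocky ranks of matrices. \emph{Computational Complexity}, 33, 2024.

\bibitem{CQW} Y.~Cao, H.~Qi and H.~Wang. Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh--Hadamard rigidity. arXiv:2612.21418, 2026.

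\bibitem{Dan} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{GP} M.~G\"o\"os and T.~Pitassi. Communication lower bounds via critical block sensitivity. In \emph{STOC}, 2014.

\bibitem{HMPST} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy and G.~Tur\'an. Threshold circuits of bounded depth. \emph{Journal of Computer and System Sciences}, 46(2), 1993.

\bibitem{HMRSS} L.~Hambardzumyan, K.~Myasnikov, A.~Riazanov, M.~Shirley and A.~Shraibman. Spiky rank and its applications to rigidity and circuits. Preprint, 2026.

\bibitem{KW} D.~M. Kane and R.~Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In \emph{STOC}, 2016.

\bibitem{KT} S.~D. Kominers and J.~Thaler. Inner product is outside the communication polynomial hierarchy. Preprint, 2026.

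\bibitem{Lab} F.~Labib. Exponential lower bounds on approximate stabilizer rank from planar tensor stability. arXiv:2612.22763, 2026.

\bibitem{LRWW} J.~Li, D.~Reichman, R.~Williams and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem{MS} E.~Malach and S.~Shalev-Shwartz. When hardness of approximation meets hardness of learning. arXiv:2008.08059, 2020.

\bibitem{MCPZ} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. In \emph{NIPS}, 2013.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem{OAI} OpenAI. Preprint on Euclidean spectral points of tensors, 2026. Quoted through \cite{Wun}, where it is reference [Ope26a].

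\bibitem{Raz} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics}, 67(1), 2003.

\bibitem{RS} A.~A. Razborov and A.~A. Sherstov. The sign-rank of $\AC$. \emph{SIAM Journal on Computing}, 39(5), 2010.

\bibitem{SRV} I.~Safran, D.~Reichman and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024.

\bibitem{Sen} Bl.~Sendov. On the theorem and constants of H.~Whitney. \emph{Constructive Approximation}, 3, 1987.

\bibitem{She09} A.~A. Sherstov. Separating $\AC$ from depth-2 majority circuits. \emph{SIAM Journal on Computing}, 38(6), 2009.

\bibitem{She11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{SW} A.~A. Sherstov and P.~Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\AC$. In \emph{STOC}, 2019.

\bibitem{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Information and Computation}, 9, 2009.

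\bibitem{Tom} T.~S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

\bibitem{Wil} R.~Williams. Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. In \emph{CCC}, 2018.

\bibitem{Wun} H.~Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

\end{thebibliography}

\end{document}
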